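# A Smoothing Threshold for Agglomerative Bregman Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Agglomerative clustering with the Gaussian Bregman merge cost adds a smoothing term $h^2I$ to every covariance. This paper shows that, in high dimension, the size of that term decides the shape of the tree, with a sharp threshold. For spherical components of variance $\sigma^2$, clusters grow in step when $h^2\ge\sigma^2/2$. When $h^2<\sigma^2/2$, one cluster swallows all the others, even on mixtures which single linkage separates exactly. The threshold extends to general covariances.

## 1. Introduction

Given $m$ points in $\mathbb R^d$, the procedure AGGLOMERATE of Telgarsky & Dasgupta (2012) starts from singletons and repeatedly joins the pair of clusters with least merge cost. For Gaussian clusters, this cost is, up to a factor of two,

$$\Delta(A,B):=|A\cup B|\,L(A\cup B)-|A|\,L(A)-|B|\,L(B),\qquad L(C):=\ln\det(I+H^{-1}\hat\Sigma_C).$$

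Here $\hat\Sigma_C$ is the empirical covariance of $C$, normalized by $|C|$, and $H\succ0$ is a smoothing matrix. This paper asks how small $H$ can be.

### 1.1. Smoothing

Smoothing was introduced because small clusters have singular covariances, and any $H\succ0$ repairs that defect. However, $\Delta(A,B)$ is large even when $A$ and $B$ are samples from the same Gaussian. In high dimension, this part of the cost depends mainly on the two cluster sizes, and $H$ selects one of two behaviors.

**Balance.** Larger partners are more expensive. Small clusters merge first, and sizes stay comparable.

**Collapse.** Beyond size $O(d)$, larger partners are cheaper. The first cluster to pull ahead absorbs the rest, $O(d)$ points at a time.

### 1.2. Contribution

For components with covariance $\Sigma$, put $Q:=\Sigma(\Sigma+H)^{-1}$. The main result is that the tree collapses when

$$\operatorname{tr}(Q^2)>\tfrac23\operatorname{tr}(Q).$$

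This criterion is sharp whenever $H^{-1/2}\Sigma H^{-1/2}$ has condition number below 25. In the spherical case it reads $h^2<\sigma^2/2$.

Section 2 exhibits collapse for general Bregman divergences as the smoothing vanishes. Section 3 turns to Gaussians with smoothing of constant order, and computes the size-dependent part of the cost. Sections 4 and 5 establish the two sides of the threshold. Section 6 gives mixtures on which the same threshold separates almost exact recovery from complete failure. All but one of the proofs are in the appendices.

### 1.3. Related work

Likelihood-based Gaussian agglomeration predates the Bregman formulation (Fraley, 1998), and Lee & Choi (2015) relate Bregman merge costs to Bayesian hierarchical clustering. That the Gaussian likelihood ratio depends on cluster sizes has been observed in speaker clustering (Han et al., 2008). These works do not appear to identify a threshold in the smoothing.

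The closest rigorous results concern distance-based linkages. Borysov et al. (2014) study them in growing dimension, and Großwendt et al. (2019) give recovery guarantees for Ward's method. Even et al. (2024) show that single linkage recovers a unit-variance spherical mixture once the squared separation exceeds a constant times $\sqrt{d\ln m}+\ln m$.

The function $\mathcal L$ below is the standard deterministic equivalent of a random log-determinant (see Tulino & Verdú, 2004). Size corrections to likelihood ratios go back to Bartlett (1937), with high-dimensional versions due to Bai et al. (2009). The new steps here are the sign analysis of $(s\mathcal L(s))''$ and its consequences for the greedy algorithm, whose clusters are not independent samples.

### 1.4. Notation

Clusters $A,B,C,G$ have sizes $a,b,s,g$. A *forest* is the partition held by the algorithm at some step. Ties may be broken arbitrarily.

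Limits are as $d\to\infty$, and "with high probability" means with probability tending to one. The symbols $O,\lesssim,\gtrsim,\asymp$ hide constants depending only on parameters declared fixed. Eigenvalues $\lambda_j$ are in decreasing order.

## 2. Vanishing smoothing

The simplest form of collapse requires no randomness. It occurs for any relatively differentiable generator $f$ (Telgarsky & Dasgupta, 2012, Definition 3.4) which is infinite on the relative boundary of its domain.

**Proposition 2.1.** *Let $f$ be closed, proper, convex and relatively differentiable, with relatively open domain. Fix finitely many points whose statistics $\tau_0(x)$ lie on the relative boundary of $\operatorname{dom}(f)$. Let smoothed statistics $\tau_\alpha(x)\in\operatorname{dom}(f)$ tend to $\tau_0(x)$ as $\alpha\downarrow0$. Call $C$ nondegenerate if its average statistic $\tau_0(C)$ lies in $\operatorname{dom}(f)$. Then, for all small $\alpha$, no forest contains two nondegenerate clusters.*

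*Proof.* Put $F(C):=f(\tau_\alpha(C))$. By relative differentiability, the Bregman merge cost is $aF(A)+bF(B)-(a+b)F(A\cup B)$. As $\alpha\downarrow0$, $F(C)$ stays bounded if $C$ is nondegenerate, and otherwise tends to infinity because $f$ is closed.

Supersets of nondegenerate clusters are nondegenerate (Rockafellar, 1970, Theorem 6.1). With a nondegenerate $G$ present, a second such cluster can arise only from two degenerate clusters $A,B$, at cost $aF(A)+bF(B)+O(1)$. Joining $A$ to $G$ costs only $aF(A)+O(1)$. □

**Example 2.2.** For Gaussians and points in general position, a cluster is nondegenerate exactly when it has more than $d$ points. Thus, for small enough $h$, every forest has at most one cluster larger than $d$, whatever structure the data have. ◇

Here "small enough" depends on the data, and could be far below any bandwidth in use. The remaining sections show that, in high dimension, it is comparable to the noise level.

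## 3. Size cost

**Definition 3.1.** Fix $r\ge1$ and $\kappa\ge1$, and let $d\le m\le\exp(d^{1/4})$. The data are $x_i=\mu_i+\xi_i$, where the $\xi_i\sim N(0,\Sigma)$ are independent and the deterministic means $\mu_i$ take at most $r$ values. The matrix $H$ is deterministic, and $R:=H^{-1/2}\Sigma H^{-1/2}$ has eigenvalues $\rho_j\in[1/\kappa,\kappa]$. Set

$$\Lambda:=\max_{i,j}\|H^{-1/2}(\mu_i-\mu_j)\|,\qquad q_j(t):=\frac{t\rho_j}{1+t\rho_j},\qquad \eta(t):=\frac{\sum_jq_j(t)^2}{\sum_jq_j(t)}.$$

In particular, $\eta(1)=\operatorname{tr}(Q^2)/\operatorname{tr}(Q)$. ◇

This model is assumed from now on.

**Definition 3.2.** For real $s>0$, put

$$\mathcal L(s):=\min_{t>0}\big[\ln\det(I+tR)+s(t-1-\ln t)\big],\qquad \Phi(s):=s\mathcal L(s).$$

The *size cost* is $\delta(a,b):=\Phi(a+b)-\Phi(a)-\Phi(b)$. ◇

The curvature of $\Phi$ determines whether the size cost favors small or large partners.

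**Lemma 3.3.** *The minimizer $t$ defining $\mathcal L(s)$ is unique and lies in $(0,1)$. With $w:=1-t$, it satisfies $t\asymp s/(s+d)$ and $w\asymp d/(s+d)$. Moreover,*

$$\delta(a,b)=\int_0^a\!\!\int_0^b\Phi''(p+p')\,dp'\,dp,\qquad \Phi''(s)=\sum_{k\ge1}\Big(\frac2{k+2}-\eta(t)^k\Big)w^{k+2}.\tag{1}$$

For $s\gg d$ the first term dominates, and its coefficient approaches $2/3-\eta(1)$. Furthermore, when the first coefficient is nonnegative, so are all the others. This is why a single constant governs both phases.

Since the algorithm selects clusters by looking at the data, $\Delta$ must be compared with $\delta$ on all subsets at once.

**Theorem 3.4.** *If $\Lambda^2\le d$, then with high probability all disjoint nonempty $A,B$ satisfy*

$$|\Delta(A,B)-\delta(a,b)|\lesssim\operatorname{err}(a+b),\qquad \operatorname{err}(s):=s\sqrt{\min(s,d)\min(s,d^{1/4})}.$$

At sizes of order $d$, the error is $O(d^{13/8})$, whereas $\delta$ varies on the scale $d^2$.

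## 4. Collapse

**Theorem 4.1.** *Fix $\epsilon_0>0$ and suppose $\eta(1)\ge2/3+\epsilon_0$. Suppose also that*

$$\Lambda^2=o(d)\qquad\text{or}\qquad m\ln(d+\Lambda)=o(d^2).$$

*There is $T=T(\kappa,\epsilon_0)$ such that, with high probability, no forest contains two clusters with more than $3Td$ points.*

Consequently, every forest with $k=o(m/d)$ clusters places all but $o(m)$ points in one cluster.

**Example 4.2.** Take two equally large components, with $\Sigma=I$ and $H=0.49\,I$. If $m=d^{10}$ and the means are $d^{0.45}$ apart, single linkage recovers the components exactly, whereas the root of the Gaussian tree splits off only $O(d)$ points. If $m\asymp d^{1.1}$, the same failure occurs with means $\exp(d^{0.85})$ apart. ◇

**Example 4.3** (Normal reference rule). Telgarsky & Dasgupta (2012, Example 5.4) choose $h$ by the normal reference rule, which multiplies a variance by $(4/((d+2)m))^{2/(d+4)}$. In the present model this factor tends to one. Apply the rule to the average population variance $\operatorname{tr}(\Sigma)/d$.

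Spherical data then have $\eta(1)\to1/2$, below the threshold. If instead a quarter of the eigenvalues of $\Sigma$ equal $3.97$ and the rest equal $0.01$, then $\eta(1)\approx0.77$. The rule can therefore produce collapse on data lying near a subspace. ◇

## 5. Balance

**Theorem 5.1.** *Suppose $\eta(t)\le2/3$ on $(0,1]$ and $\Lambda^2\le d$. With high probability, in every forest whose smallest cluster has at most $d^{1.1}$ points, all cluster sizes are within a factor of three.*

Hence, for $1\le s\le\min(d^{1.1},m)$, the first forest whose clusters all have at least $s$ points has none with more than $6s$. When $m/d\to\infty$, this rules out the conclusion of Theorem 4.1.

For moderately conditioned data, the hypothesis need only be checked at $t=1$.

**Proposition 5.2.** *If $\max_j\rho_j<25\min_j\rho_j$ and $\eta(1)\le2/3$, then $\eta(t)\le2/3$ on $(0,1]$.*

In the spherical case $\eta(1)=\sigma^2/(\sigma^2+h^2)$, so the two theorems cover every fixed bandwidth, including the critical one.

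**Corollary 5.3.** *Fix $\sigma,h>0$. Let $\Sigma=\sigma^2I$, $H=h^2I$, $\Lambda^2=o(d)$ and $m/d\to\infty$. The conclusion of Theorem 4.1 holds if and only if $h^2<\sigma^2/2$.*

## 6. Recovery

The threshold also governs recovery, on the following family of mixtures.

**Theorem 6.1.** *Fix $\epsilon_0>0$ and $0<u<v<\min(2u,1/4)$. Take two components, each with at least $m/3$ points, where $m\asymp d^{1+u}$ and $\ln\Lambda\asymp d^{1-v}$. With high probability:*

- *If $\eta(1)\ge2/3+\epsilon_0$, then one child of the root has only $O(d)=o(m)$ points.*
- *If $\eta(1)\le2/3-\epsilon_0$ and $\eta(t)\le2/3$ on $(0,1]$, then the children of the root agree with the components on all but $O(d^{1+v/2}\ln d)=o(m)$ points.*

In the second instance of Example 4.2, raising $h^2$ from $0.49$ to $0.51$ thus moves the error rate of the root split from $1/2-o(1)$ to $o(1)$.

**Remark 6.2.** Collapse and balance are proved at ordinary separations, but successful recovery is proved only at the very large separations of Theorem 6.1. Recovery throughout the balanced phase at separation polynomial in $d$ is left open. So is the case $\eta(1)\le2/3<\sup_{t\le1}\eta(t)$, which requires condition number at least 25. ◇

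## References

Bai, Z., Jiang, D., Yao, J.-F., and Zheng, S. Corrections to LRT on large-dimensional covariance matrix by RMT. *Ann. Statist.*, 37, 2009.

Bartlett, M. S. Properties of sufficiency and statistical tests. *Proc. Roy. Soc. A*, 160, 1937.

Borysov, P., Hannig, J., and Marron, J. S. Asymptotics of hierarchical clustering for growing dimension. *J. Multivariate Anal.*, 124, 2014.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford, 2013.

Darroch, J. N. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 35, 1964.

Even, B., Giraud, C., and Verzelen, N. Computation-information gap in high-dimensional clustering. arXiv:2402.18378, 2024.

Fraley, C. Algorithms for model-based Gaussian hierarchical clustering. *SIAM J. Sci. Comput.*, 20, 1998.

Großwendt, A., Röglin, H., and Schmidt, M. Analysis of Ward's method. In *SODA*, 2019.

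Han, K. J., Kim, S., and Narayanan, S. S. Strategies to improve the robustness of agglomerative hierarchical clustering under data source variation for speaker diarization. *IEEE Trans. Audio Speech Lang. Process.*, 16, 2008.

Lee, J. and Choi, S. Bayesian hierarchical clustering with exponential family: small-variance asymptotics and reducibility. arXiv:1501.07430, 2015.

Rockafellar, R. T. *Convex Analysis*. Princeton, 1970.

Telgarsky, M. and Dasgupta, S. Agglomerative Bregman clustering. arXiv:1206.6446, 2012.

Tulino, A. M. and Verdú, S. *Random Matrix Theory and Wireless Communications*. Now Publishers, 2004.

## A. Properties of the size cost

*Proof of Lemma 3.3.* The objective is strictly convex and coercive in $\ln t$, and is stationary when

$$\sum_jq_j(t)=sw.$$

Hence $t\in(0,1)$. The left side is $\asymp td$, which gives the estimates on $t$ and $w$.

Since $tq_j'=q_j(1-q_j)$, logarithmic differentiation gives

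$$\frac{d\ln s}{dt}=\frac{1-\eta(t)}t+\frac1w=\frac{1-\eta(t)w}{tw}.$$

Stationarity also gives $\mathcal L'(s)=t-1-\ln t$. Therefore

$$\Phi''=2\mathcal L'+s\mathcal L''=2\big(-w-\ln(1-w)\big)-\frac{w^2}{1-\eta(t)w},$$

which expands to the series in (1).

For $s\le d$, the first term of $\mathcal L(s)$ is $\asymp s$, while the second is nonnegative and equals $s\ln(d/s)+O(s)$. Thus $\Phi$ and $\Phi'$ vanish at $0$, and the integral formula follows. □

The function $\mathcal L$ increases to $\mathcal L_\infty:=\ln\det(I+R)\asymp d$. Together with the last paragraph, this gives

$$\mathcal L(s)=s\ln(d/s)+O(s)\quad(s\le d),\qquad \mathcal L(s)\asymp\ell(s):=s\ln(1+d/s)\quad(s>0).\tag{2}$$

The function $\ell$ is increasing and concave. Also $s\mathcal L'(s)\to0$ as $s\to\infty$, so $\Phi'\to\mathcal L_\infty$ and

$$\delta(a,\infty):=\lim_{g\to\infty}\delta(a,g)=a(\mathcal L_\infty-\mathcal L(a)).\tag{3}$$

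Finally, let $\operatorname{Var}_t$ be the variance of $q_j(t)$ when $j$ is drawn with probability proportional to $q_j(t)$. Direct differentiation gives

$$t\eta'(t)=\eta(t)(1-\eta(t))-2\operatorname{Var}_t,\qquad\text{so}\qquad|t\eta'(t)|\le1.\tag{4}$$

*Proof of Proposition 5.2.* With $p:=t\min_j\rho_j$, the $q_j(t)$ lie in an interval of length less than

$$\frac{25p}{1+25p}-\frac p{1+p}=\frac{24}{p^{-1}+26+25p}\le\frac23.$$

So $\operatorname{Var}_t<1/9$, and (4) gives $\eta'(t)>0$ whenever $\eta(t)=2/3$. Once above $2/3$, the function $\eta$ cannot return to that value. □

## B. Uniform estimates

Replacing $x_i$ by $H^{-1/2}(x_i-\mu_1)$ and rotating preserves $\Delta$. So assume that $H=I$, $\mu_1=0$, and $\Sigma=R$ is diagonal. Let $L_0$ and $\Delta_0$ denote $L$ and $\Delta$ computed from the noise $\xi_i$ alone. Put

$$S_C:=I+\hat\Sigma_C,\qquad V_C:=\frac1s\sum_{i\in C}\xi_i\xi_i^\top,\qquad U(C):=\ln\det(I+V_C).$$

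Two published facts will be used.

- A $\beta$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\ln\mathbb Ee^{p(F-\mathbb EF)}\le p^2\beta^2/2$ for all real $p$ (Boucheron et al., 2013, Theorem 5.5). In particular, $|F-\mathbb EF|\le2\beta\sqrt{s\ln m}$ except with probability $2m^{-2s}$. This permits a union bound over all clusters of all sizes $s$.
- A sum of independent Bernoulli variables has a mode at the floor or ceiling of its mean (Darroch, 1964).

**Lemma B.1.** *With high probability, the following hold for all $i,j$ and all nonempty $C$.*

1. *$\langle\xi_i,\xi_j\rangle=\mathbf 1[i=j]\operatorname{tr}R+O(d^{5/8})$ and $|\langle\mu_i,\xi_j\rangle|\lesssim\Lambda d^{1/8}$. Also $\xi_i^\top M\xi_i=\operatorname{tr}(MR)+O(d^{5/8})$ for $M\in\{R^{-1},(I+R)^{-1}\}$.*
2. *$|U(C)-\mathcal L(s)|\lesssim\sqrt{\min(s,d)\ln m}+\ln m$.*
3. *$\|V_C-R\|_F^2\lesssim d^2/s+d^{7/8}$.*

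*Proof.* Part 1 follows from Bernstein's inequality, the Gaussian tail bound, and a union bound, since $\sqrt{\ln m}\le d^{1/8}$.

For part 2, fix $C$ and write its $d\times s$ noise matrix as $\Xi=R^{1/2}Z$, with $Z$ standard Gaussian. The gradient of $U$ in $\Xi$ is $(2/s)(I+V_C)^{-1}\Xi$. Its squared norm is

$$\frac4s\operatorname{tr}\big(V_C(I+V_C)^{-2}\big)\le\frac{\min(s,d)}s.$$

Concentration therefore gives $|U-\mathbb EU|\lesssim\sqrt{\min(s,d)\ln m}$ for all $C$, as well as $0\le\ln\mathbb Ee^U-\mathbb EU\le\kappa/2$.

It remains to estimate $\mathbb Ee^U$. Take $t,w$ from Lemma 3.3. Expansion in principal minors gives

$$\mathbb Ee^U=\sum_{J\subseteq[d]}\ \prod_{j\in J}\rho_j\prod_{0\le i<|J|}\Big(1-\frac is\Big)=\det(I+tR)\,\mathbb E\,\pi(N),\qquad \pi(k):=\prod_{0\le i<k}\frac{1-i/s}t.$$

Here $N$ is a sum of independent Bernoulli variables with parameters $q_j(t)$, so its mean is $sw$.

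The function $\psi(p):=\ln((1-p/s)/t)$ decreases, vanishes at $sw$, and has integral $I_0:=s(t-1-\ln t)$ over $[0,sw]$. Hence $\ln\pi(k)\le\psi(0)+I_0=I_0+O(\ln d)$ for every $k$. Conversely, some $k\in\{\lfloor sw\rfloor,\lceil sw\rceil\}$ has probability at least $1/(d+1)$. This $k$ is at most $s$, and

$$\ln\pi(k)\ge\int_0^k\psi\ge I_0-O(\ln(sd)).$$

So $\ln\mathbb Ee^U=\mathcal L(s)+O(\ln m)$, proving part 2.

For part 3, put $Y:=ZZ^\top/s$. The quantity $(\operatorname{tr}Y^2)^{1/4}$ is $s^{-1/2}$ times the Schatten 4-norm of $Z$, so it is $s^{-1/2}$-Lipschitz. Also $\mathbb E\operatorname{tr}Y^2=d+d(d+1)/s$. By Jensen's inequality and concentration, all $C$ satisfy

$$\operatorname{tr}Y^2\le\big(d+d(d+1)/s\big)\big(1+O(d^{-1/8})\big).$$

Part 1 gives $\operatorname{tr}Y=d+O(d^{5/8})$. Now expand $\|Y-I\|_F^2$ and use $\|V_C-R\|_F\le\kappa\|Y-I\|_F$. □

All remaining arguments are deterministic on this event, for large $d$.

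The matrix with columns $x_i-\bar x_C$ differs from $\Xi$ by a matrix of rank at most $r$. By singular value interlacing, $\lambda_{j+r}(S_C)\le\lambda_j(I+V_C)$, and likewise with the two matrices exchanged. Since $\lambda_1(I+V_C)\lesssim d$ and $\lambda_1(S_C)\lesssim d+\Lambda^2$,

$$-O(\ln d)\le L(C)-U(C)\le O(\ln(d+\Lambda)),\qquad L_0(C)=U(C)+O(\ln d).\tag{5}$$

*Proof of Theorem 3.4.* It suffices to show

$$L(C)=\mathcal L(s)-\ln d+O(\operatorname{err}(s)/s),\tag{6}$$

because the term $\ln d$ cancels in $\Delta$. For $s\ge d^{1/4}$, this follows from (5) and Lemma B.1(2).

For $s<d^{1/4}$, Lemma B.1(1) expresses the Gram matrix of the points of $C$ as $(\operatorname{tr}R)I+M+E$. Here $M\succeq0$ has rank at most $r$ and norm at most $sd$, while $\|E\|\lesssim sd^{5/8}=o(d)$. The nonzero eigenvalues of $s\hat\Sigma_C$ are those of this Gram matrix compressed to $\mathbf 1^\perp$. There are thus $s-1$ of them, all $\gtrsim d$ and $\lesssim sd$, and all but $r$ are $\lesssim d$. So $L(C)=(s-1)\ln(d/s)+O(s)$, which gives (6) by (2). □

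Whatever the value of $\Lambda$, (6) applies to $L_0$. Moreover, $\operatorname{err}(s)/s=o(\ell(s))$ uniformly in $s$: the ratio is $O(1/\ln d)$ for $s\le\sqrt d$, and $O(d^{-1/8})$ otherwise. Hence, by (2) and (5), there is a constant $s_*$ with

$$L_0(C)\lesssim\ell(s)\quad\text{for all }C,\qquad L(C)\gtrsim\ell(s)\quad\text{when }s\ge s_*.\tag{7}$$

Theorem 3.4 is too weak for clusters of very different sizes. The next two lemmas handle them through the Bregman form of the cost. Twice the KL divergence from $N(\bar x_A,S_A)$ to $N(\bar x_G,S_G)$ is

$$\mathsf D(A,G):=\operatorname{tr}S_G^{-1}+\frac1a\sum_{i\in A}(x_i-\bar x_G)^\top S_G^{-1}(x_i-\bar x_G)-d+L(G)-L(A).$$

The merge cost equals $a\mathsf D(A,A\cup G)+g\mathsf D(G,A\cup G)$, and the Gaussian fitted to $A\cup G$ minimizes this sum over common second arguments (Telgarsky & Dasgupta, 2012, Proposition 3.8 and Lemma 3.5). Thus

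$$a\,\mathsf D(A,A\cup G)\le\Delta(A,G)\le a\,\mathsf D(A,G).\tag{8}$$

**Lemma B.2.** *There is a constant $c_1>0$ such that $\Delta(A,B)\ge a\,(c_1\ell(a+b)-L(A))$ whenever $a+b\ge s_*$.*

*Proof.* Put $C:=A\cup B$ and $\omega(p):=p+e^{-p}-1$. Dropping the quadratic form gives

$$\mathsf D(A,C)\ge\sum_j\omega(\ln\lambda_j(S_C))-L(A).$$

At most $k:=\min(s,d)$ of the logarithms are nonzero, so by convexity the sum is at least $k\,\omega(L(C)/k)$. By (7), $L(C)/k\gtrsim1$. Since $\omega(p)/p$ is positive and increasing for $p>0$, the sum is $\gtrsim L(C)\gtrsim\ell(s)$. Now apply (8). □

**Lemma B.3.** *Fix $\epsilon,T>0$ and suppose $\Lambda^2=o(d)$. Uniformly over disjoint $A,G$ with $\epsilon d\le a\le3Td$ and $g\ge d$,*

$$\Delta(A,G)\le\delta(a,\infty)+O\big(d^2\sqrt{d/g}\big)+o(d^2).$$

*Proof.* Put $W:=S_G^{-1}\preceq I$. Lemma B.1(3) gives $\|\bar\xi_G\|^2\le\|V_G\|\lesssim\sqrt d$. So $x_i-\bar x_G$ differs from $\xi_i$ by a vector of norm $o(\sqrt d)$, and

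$$\mathsf D(A,G)=\operatorname{tr}\big(W(I+V_A)\big)-d+L(G)-L(A)+o(d).$$

The matrix $S_G-(I+V_G)$ has rank at most $2r$. Hence $W-(I+V_G)^{-1}$ has rank at most $2r$, and its operator norm is at most one. By the resolvent identity,

$$\|W-(I+R)^{-1}\|_F\le\sqrt{2r}+\|V_G-R\|_F\lesssim d/\sqrt g+d^{7/16}.$$

Lemma B.1 also gives $\|I+V_A\|_F\lesssim\sqrt d$ and $\operatorname{tr}((I+R)^{-1}(I+V_A))=d+o(d)$. By Cauchy–Schwarz,

$$\operatorname{tr}\big(W(I+V_A)\big)\le d+O\big(d\sqrt{d/g}\big)+o(d).$$

Finally, (6) gives $L(G)-L(A)\le\mathcal L_\infty-\mathcal L(a)+o(d)$. Conclude with (3) and (8). □

## C. Proof of Theorem 4.1

By (4), $\eta(t)\ge2/3+\epsilon_0/2$ when $w$ is below a small constant. The terms $k\ge2$ in (1) total at most $w^4$ when $w\le1/2$. So there is $T=T(\kappa,\epsilon_0)\ge2$ with

$$-\Phi''(s)\gtrsim(d/s)^3\qquad\text{for }s\ge Td.\tag{9}$$

**Step 1: large clusters absorb few points in small pieces.** Under either hypothesis, $\ln(d+\Lambda)=o(d)$. By (5) and (7), there is a constant $\epsilon\in(0,1/2]$ such that $L(C)\le c_1\ell(d)/5$ whenever $s\le3\epsilon d$.

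Suppose the algorithm merges $A$ and $B$, where $a<\epsilon d$ and $b\ge d$. By Lemma B.2, this costs at least $\frac45ac_1\ell(d)$. Any other cluster $A'$ of size at most $2a$ would offer the lower cost

$$\Delta(A,A')\le3aL(A\cup A')\le\tfrac35ac_1\ell(d).$$

So after this merge, every cluster has more than $2a$ points. The sizes $a$ in successive merges of this kind more than double, and therefore total at most $2\epsilon d\le d$.

**Step 2: other pieces go to a nearly largest cluster.** Fix $\theta>0$. Suppose the algorithm merges $A$ and $B$, where $\epsilon d\le a\le b$ and $Td\le b\le3Td$. The claim is that every third cluster $G$ has $g<b+\theta d$.

By (1) and (9), there is a constant $c>0$ with

$$\delta(a,b)-\delta(a,g)\ge cd^2\qquad\text{for all }g\in[b+\theta d,\infty].$$

First let $\Lambda^2=o(d)$. Theorem 3.4 gives $\Delta(A,B)\ge\delta(a,b)-o(d^2)$. For a large constant $K$, Lemma B.3 gives $\Delta(A,G)\le\delta(a,\infty)+cd^2/2$ when $g\ge Kd$. For $g<Kd$, Theorem 3.4 gives $\Delta(A,G)\le\delta(a,g)+o(d^2)$. Hence $g\ge b+\theta d$ would imply $\Delta(A,G)\le\Delta(A,B)-cd^2/3$, contradicting the greedy choice.

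If instead $m\ln(d+\Lambda)=o(d^2)$, apply this comparison to $\Delta_0$. By (5), $\Delta=\Delta_0+o(d^2)$ for all pairs, so the contradiction persists.

**Step 3: the second largest cluster stays small.** Take $\theta:=\epsilon/(9T)$. Let $\beta$ be the maximum of $2Td$ and the second largest cluster size. Assume inductively that $\beta\le3Td$ before each merge so far.

A merge of $A$ and $B$, with $a\le b$, can raise $\beta$ only if $b\ge Td$ and some third cluster has size at least $b$. In that case $b\le\beta\le3Td$, and there are two possibilities.

- If $a<\epsilon d$, then $\beta$ rises by at most $a$. By Step 1, these increases total at most $d$.
- If $a\ge\epsilon d$, then by Step 2 the largest size before the merge is below $b+\theta d\le4Td$. The merge raises $\beta$ by at most $\theta d$, and raises the largest size by at least $\epsilon d/2$. As the largest size never decreases, this happens at most $9T/\epsilon$ times. These increases also total at most $d$.

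Hence $\beta\le2Td+2d\le3Td$ after the merge, completing the induction. □

## D. Proof of Theorem 5.1

For $k\ge2$, one has $(2/3)^k\le\frac89\cdot\frac2{k+2}$. So (1) gives

$$\Phi''(s)\ge\frac29\sum_{j\ge4}\frac{w^j}j\gtrsim w^4\ln(2/t).$$

In particular, $\delta$ increases in both arguments. Define

$$M_k(s):=s^2\Big(\frac d{s+d}\Big)^k\ln(2+d/s).$$

When both arguments of $\delta$ are $\asymp s$, multiplying one by a fixed factor above one raises $\delta$ by $\gtrsim M_4(s)$.

Furthermore, $\operatorname{err}(s)=o(M_4(s))$ uniformly for $s\le d^{1.1}$. Indeed, the ratio is $O(1/\ln d)$ for $s\le\sqrt d$, is $O(d^{-1/8})$ for $\sqrt d\le s\le d$, and is $O(s^3d^{-27/8})$ thereafter.

Now induct over forests. Let $s_1\le s_2$ be the two smallest sizes, with $s_1\le d^{1.1}$ and all sizes at most $3s_1$. Let the next merge have sizes $a\le b$, so that $a\ge s_1$ and $b\ge s_2$. Theorem 3.4 gives

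$$\delta(a,b)\le\delta(s_1,s_2)+o(M_4(s_1)),$$

which forces $a\le1.1s_1$ and $b\le1.1s_2$.

If $a=s_1$, then all sizes in the new forest lie in $[s_2,3s_2]$. Otherwise $s_2\le a\le1.1s_1$, so $a+b\le2.31s_1$ and all sizes remain in $[s_1,3s_1]$. □

## E. Proof of Theorem 6.1

The first assertion follows from Theorem 4.1, since $m\ln(d+\Lambda)\asymp d^{2+u-v}$.

For the second, (4) shows that the first coefficient in (1) is at least $\epsilon_0/2$ when $w$ is below a small constant. The bound of Appendix D therefore improves to $\Phi''\gtrsim w^3\ln(2/t)$, and its margin improves from $M_4$ to $M_3$.

Put $\Gamma:=2\ln\Lambda$ and $s_0:=d^{1+v/2}$. Let $\bar s:=K_0s_0$, where the constant $K_0\ge1$ is chosen in Step 4. The constraints on $u$ and $v$ give

$$d^3/s_0\asymp\Gamma s_0,\qquad \operatorname{err}(m)=o(\Gamma s_0),\qquad \bar s\ln d=o(m).$$

They also give $\operatorname{err}(s)=o(M_3(s))$ and $\operatorname{err}(s)=o(\Gamma s)$, uniformly for $s\le\bar s$.

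Call a cluster *pure* if it lies in one component, and *mixed* otherwise. A pure cluster has $L=L_0$. A mixed cluster has $\Lambda^2/s\lesssim\lambda_1(S_C)\lesssim\Lambda^2$. It also has $\lambda_2(S_C)\lesssim d$, as seen by restricting to the orthogonal complement of the mean difference. The interlacing behind (5) then gives $L(C)=L_0(C)+\Gamma+O(\ln d)$.

Let $n(A,B)$ count the points which pass from a pure cluster to a mixed one when $A$ and $B$ merge. It follows that

$$\Delta(A,B)=\delta(a,b)+\Gamma\,n(A,B)+O(\operatorname{err}(a+b))+O((a+b)\ln d),\tag{10}$$

where the last term is absent if $A\cup B$ is pure.

Define *regular* clusters of the tree recursively. Singletons are regular. Two regular clusters with the same size and component are *twins*, and merging twins produces a regular cluster. Thus regular clusters are pure, and their sizes are powers of two. A regular cluster is *spoiled* if it is merged with anything other than a twin.

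**Step 1: twins are preferred.** Let $A$ be regular with $a\le\bar s$, and suppose that some pair of twins of size at most $a$ is present. The claim is that $A$ is next merged neither with a regular cluster of size $a$ from the other component, nor with any $B$ having $b\ge3a/2$.

Merging the twins costs at most $\delta(a,a)+O(\operatorname{err}(a))$. By (7), it also costs $O(a\ell(a))$. The first kind of merge is more expensive by (10), since $\operatorname{err}(a)=o(\Gamma a)$. For the second kind, fix a large constant $K\ge s_*$ and consider three cases.

- Suppose $b>Ka$ and $a\le d/K^2$. Then $\ell(Ka)\ge K\ell(a)/2$, so Lemma B.2 gives $\Delta(A,B)\ge a\ell(a)(c_1K/2-O(1))$. This exceeds the twin cost when $K$ is large.
- Suppose $b\le Ka$. If $A\cup B$ is mixed, then $n(A,B)\ge a$, so $\Gamma n(A,B)$ dominates the last term of (10). Thus, mixed or not, $\Delta(A,B)\ge\delta(a,3a/2)-O(\operatorname{err}(a))$. The margin $M_3(a)$ suffices.
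- Suppose $a>d/K^2$. Then $\Delta(A,B)\ge\delta(a,3a/2)-O(\operatorname{err}(m))$. The margin $M_3(a)\gtrsim d^3/\bar s$ again suffices.

**Step 2: few points are spoiled.** Call a size $a\le\bar s$ *exhausted* when no twins of size at most $a$ are present. From then on, no regular cluster of size at most $a$ is created, so exhaustion persists. At most two regular clusters of size $a$ remain to be spoiled.

A *seed* is a cluster formed from two regular clusters which are not twins. If its smaller part has size at most $\bar s$, then Step 1 shows that this size was exhausted. So there are $O(\ln d)$ such seeds.

Now let $A$, of size $a\le\bar s$, be spoiled before $a$ is exhausted. By Step 1, its partner has fewer than $3a/2$ points and is not a regular cluster of size $a$. Their union is not regular, so it contains a seed. The smaller part of this seed has size a power of two below $5a/4$, hence at most $a$.

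For a given $a$, each seed lies in at most two such unions. Indeed, the unions containing it are nested, and each lies inside the partner used to form the next. A third would therefore have a partner larger than $2a$.

So $O(\ln d)$ clusters of each size $a\le\bar s$ are spoiled. Let $P$ be the set of all their points. Summing over powers of two gives $|P|\lesssim\bar s\ln d=o(m)$. Every point outside $P$ stays in regular clusters until its cluster is larger than $\bar s$.

**Step 3: all clusters become large.** Take a power of two $a_0\in[\epsilon_1s_0/2,\epsilon_1s_0]$, where $\epsilon_1<1$ is a small constant independent of $K_0$. Since $|P|<m$, twins of size $a_0$ are merged at some time. Consider the first such time. All regular clusters so far have size at most $a_0$, so all mixed clusters lie in $P$, and at least four clusters remain.

Joining a cluster of size at most $a_0/2$ to one of these twins would cost at most

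$$\delta(a_0,a_0/2)+2\Gamma a_0+O(\operatorname{err}(m)).$$

However, $\delta(a_0,a_0)-\delta(a_0,a_0/2)\gtrsim d^3/a_0\gtrsim\Gamma s_0/\epsilon_1$. For small $\epsilon_1$, that merge would be cheaper than the twin merge. Hence, from this time on, every cluster has more than $a_0/2$ points.

**Step 4: the final merges.** For $s\ge d$, (1) gives $0\le\Phi''(s)\le w^3/t\lesssim(d/s)^3$. By integration, $\delta(a,b)=\delta(a_0/2,a_0/2)+O(d^3/a_0)$ whenever $a,b\ge a_0/2$. So, for all remaining pairs, (10) becomes

$$\Delta(A,B)=\delta(a_0/2,a_0/2)+\Gamma\big(n(A,B)+O(s_0/\epsilon_1)\big).$$

Choose $K_0$ large enough that every remaining merge minimizes $n(A,B)$ to within $\bar s$.

While at least four clusters remain, either two are mixed or two are pure in the same component. The minimum of $n$ is then zero, so any pure cluster entering a mixed one has at most $\bar s$ points. By the last sentence of Step 2, these points lie in $P$.

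When three clusters remain, all mixed points therefore still lie in $P$, and each component has a pure cluster. There are two cases.

- If the third cluster is pure, one merge has $n=0$ and the others have $n\ge m/3$. The root split is exact.
- If the third cluster is mixed, joining the two pure clusters has $n=m-o(m)$, whereas joining the mixed cluster to the smaller pure one has $n\le m/2$. So the two pure clusters stay apart, and only points of $P$ are misplaced.

Since $|P|\lesssim d^{1+v/2}\ln d$, the proof is complete. □
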